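# The cost of multiplying matrices to a prescribed relative error, with truncated decompositions given for free

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, in terms of the exponents of exact multiplication, the cost of approximating every product of two $n\times n$ matrices to a given relative error in the Frobenius norm. The algorithms work in exact real arithmetic and may use randomness, comparisons, divisions and square roots. For fixed $0<\gamma\le1$ and $\rho=n^{2\gamma-2}$, guaranteeing $\mathbb E\|M-AB\|_F^2\le(1-\rho)\|AB\|_F^2$ on all inputs has the exponent $\omega(\gamma,1,\gamma)$ of an exact $n^\gamma\times n\times n^\gamma$ product. Every fixed tolerance below 100% has exponent $\omega$. The lower bound persists when any semialgebraic preprocessing of $B$ is free, together with a decomposition of $A$ having at most a small constant times $\rho n^2$ parameters. We also show that a near-best approximation of $AB$ by $n^\kappa$ circulant components has exponent $\max\{2,\omega(\gamma,1,\gamma)\}$ with $\gamma=(1+\kappa)/2$, counting the writing of the output. This exponent is 2 for $\kappa\le0.656$. The hard inputs have strong cancellation, and the lower bounds do not apply to algorithms meant only for random or for unsigned matrices.

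**Key words.** approximate matrix multiplication, relative error, circulant decomposition, border rank, algebraic computation trees.

**AMS subject classifications.** 65F55, 65Y20, 68Q17, 15A69.

## 1. Introduction

Many users of large matrix products would accept an error of 1% in return for a lower order of cost. Kar, Hariprasad, Sai Gowri and Venkatapathi [1] pursue this trade by splitting $A=\tilde A+\Delta A$ and $B=\tilde B+\Delta B$, where $\tilde A,\tilde B$ hold a few singular, circulant or Fourier components. Their first-order approximation $\tilde AB+\Delta A\tilde B$ has error $\Delta A\Delta B$. With $\mathcal O(\log n)$ components it takes $\mathcal O(n^2\log n)$ operations, and it reaches 1% on several families of test matrices but not on others. They suggest choosing among decompositions, repeating the method on the residue, and decomposing a static factor offline. Can some combination of these devices reach the tolerance on all matrices?

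We study the guarantee
$$\mathbb E\|M-AB\|_F^2\le(1-\rho)\|AB\|_F^2\qquad\text{for all real }n\times n\text{ matrices }A,B.\tag{1.1}$$
A root-mean-square error of 1% corresponds to $\rho=1-10^{-4}$. Pagh [2] and Uffenheimer and Weinstein [3] obtain $\rho$ of order $r/n$ in about $rn^2$ operations. The latter ask what constraints such a guarantee imposes on a randomized bilinear algorithm. The familiar sampling bounds [4] measure the error against $\|A\|_F\|B\|_F$, which is a different problem.

For deterministic algorithms, a relative error below 1 decides whether a product vanishes, and Chen [5] shows that deterministic verification of real products has exponent $\omega$. Randomized verification takes only $\mathcal O(n^2)$ operations [6], so this route gives nothing for (1.1). Repeating an algorithm on its residual, as in [3], suggests a lower bound near $\rho n^\omega$. However, repetition need not reach the exact product, and $\rho n^\omega$ is smaller than the true cost when $\rho$ is small.

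We prove the following for the algebraic algorithms of Section 2.1.

- Guarantee (1.1) has the exponent of an exact $\sqrt\rho\,n\times n\times\sqrt\rho\,n$ product (Theorems 2.2 and 3.8). Free preprocessing of $B$ does not lower it. Neither does a free decomposition of $A$ with at most a small constant times $\rho n^2$ parameters.
- Improving on the error of the first-order SVD approximation with $k\le n/2$ components by any fixed percentage, on all inputs, takes $\Omega(n^\omega/\log n)$ operations (Corollary 3.9).
- A near-best approximation of the product by $k$ circulant components has the exponent of a $\sqrt{kn}\times n\times\sqrt{kn}$ product, apart from nearly quadratic work (Theorems 2.3 and 3.10).

The contribution is the lower bounds. The upper bounds combine known sampling and hashing ideas [2, 3, 7] with rectangular multiplication; see [8] for robust sparse approximation of products in general.

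Several tools in the proofs are classical: differentiation of programs [9], its use for computation trees [10], mixed derivatives for separately held inputs [11], fixed points in border rank arguments [12], and flatness of the fibres of a gradient map [13]. The main obstacle is branching. Derivatives show that a cheap algorithm sees only a few independent functions of the product. Yet even one continuous function can locate most points of a high-dimensional space [14]. We overcome this by showing that the algorithm's view is constant along entire affine subspaces of small codimension.

Section 2 gives the model and the algorithms, Section 3 the lower bounds, and Section 4 the resulting exponents.

### 1.1. Notations used

Matrices are in capitals, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product, and $\circ$ is the entrywise product. We put $\hat M=M/\|M\|_F$, with $\hat M=0$ if $M=0$. The bilinear map multiplying an $a\times p$ matrix by a $p\times b$ matrix is $\langle a,p,b\rangle$. A bilinear map has border rank at most $R$ if it is a limit of complex bilinear maps of tensor rank at most $R$. This condition is Zariski closed [15].

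### 1.2. Relevant decompositions and exponents

Let $\zeta=e^{2\pi i/n}$, let $D=\operatorname{diag}(\zeta^j)$, and let $W(j,l)=\zeta^{-jl}/\sqrt n$. Cycle $j$ of a matrix consists of the positions $(i,l)$ with $i-l\equiv j\pmod n$. Every matrix has an orthogonal decomposition $Z=\sum_jR_jD^j$ with circulant $R_j$, and $WR_jD^jW^*$ is cycle $j$ of $WZW^*$ [1, 16]. We write $\tau_k(Z)$ for the Frobenius norm of the residue after the $k$ largest circulant components are removed.

Let $\omega(x,y,z)$ be the exponent of the arithmetic cost of $\langle n^x,n^y,n^z\rangle$, and let $\omega=\omega(1,1,1)$. This function is homogeneous and nondecreasing, and is the same over $\mathbb R$ and $\mathbb C$. The border rank of $\langle a,p,b\rangle$ is at least $\exp\omega(\ln a,\ln p,\ln b)$ [15, 17]. For real $m,p\ge1$, define
$$\mu(m,p)=\exp\omega(\ln m,\ln p,\ln m),\qquad\text{so that}\quad\mu(n^\gamma,n)=n^{\omega(\gamma,1,\gamma)}.$$
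Splitting into blocks gives
$$\mu(\lambda m,\lambda'p)\le\lambda^2\lambda'\,\mu(m,p)\qquad(\lambda,\lambda'\ge1).\tag{1.2}$$
Since $\langle a,p,b\rangle\otimes\langle b,p,a\rangle=\langle ab,p^2,ab\rangle$, we also have
$$\text{border rank of }\langle a,p,b\rangle\ \ge\ \mu(\sqrt{ab},p).\tag{1.3}$$

## 2. Methods

### 2.1. The algorithms admitted

**Definition 2.1.** A deterministic algorithm for a given size $n$ is a finite tree. A node either branches on the sign of an earlier value, or computes a real value of one of the following kinds:

1. an entry of $A$ or $B$, or an affine combination of earlier values with constant real coefficients;
2. a product, quotient or square root of earlier values;
3. an arbitrary semialgebraic function of $B$;
4. an arbitrary semialgebraic function of $A$.

Complex numbers are pairs of real values. Each leaf names the values that form the output, and the computation must be defined on every input.

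The algorithm has *type $(t,s)$* if every path has at most $t$ nodes of kind 2 and at most $s$ of kind 4. A randomized algorithm of type $(t,s)$ is a random such tree, drawn independently of the input, with jointly measurable output.

Thus $t$ does not count additions, comparisons, Fourier transforms, or any work on $B$ alone. Singular values and vectors are semialgebraic functions once a rule for ties is fixed. An exact SVD of a real $A$, truncated to $k$ components, is therefore available with $s=(2n+1)k$. Ordinary arithmetic algorithms have $s=0$. The methods of [1] fit the definition.

The next two algorithms use no nodes of kinds 3 and 4, and we count all their arithmetic operations and comparisons.

### 2.2. Based on a block of the product

**Theorem 2.2.** *Fix $0<\gamma\le1$. Guarantee (1.1) with $\rho=n^{2\gamma-2}$ can be met in $n^{\omega(\gamma,1,\gamma)+o(1)}$ operations.*

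*Proof.* Let $m=\lceil n^\gamma\rceil$. Choose $m$ rows of $A$ and, independently, $m$ columns of $B$, uniformly without replacement. Multiply them exactly, and set the other entries of $M$ to zero. Each entry of $AB$ is retained with probability $m^2/n^2\ge\rho$. ∎

### 2.3. Based on the circulant decomposition

Here we truncate the decomposition of the product itself, without forming the product. Let $1\le k\le n$ and $0<\epsilon\le1$.

**Algorithm 2.1 (dominant circulant components of $AB$).**

1. Compute $A'=WAW^*$ and $B'=WBW^*$. Let $m=\lceil432\sqrt{kn}/\epsilon^2\rceil$, and let $\ell$ be the least odd integer at least $24\ln n$.
2. Repeat $\ell$ times. Give each row $i$ of $A'$ a bucket $b_i\in\{1,\dots,m\}$ and a sign $e_i$. Give each column $j$ of $B'$ a bucket $b'_j$ and a sign $e'_j$. All choices are independent and uniform. Sum the signed rows in each bucket, and likewise the signed columns. Multiply the resulting $m\times n$ and $n\times m$ matrices. Estimate $(A'B')_{ij}$ by $e_ie'_j$ times entry $(b_i,b'_j)$ of this product.
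3. Form $E$ from the medians of the estimates, treating real and imaginary parts separately.
4. Keep the $k$ cycles of $E$ with the largest norms, giving $E'$. Output $M=W^*E'W$.

**Theorem 2.3.** *For all complex $A,B$, the output has at most $k$ circulant components. With probability at least $1-1/n$,*
$$\|M-AB\|_F\le(1+\epsilon)\,\tau_k(AB).$$
*For fixed $\epsilon$ and $k=\lceil n^\kappa\rceil$, the cost is $\mathcal O(n^2\log n)+n^{\omega(\gamma,1,\gamma)+o(1)}$, where $\gamma=(1+\kappa)/2$.*

*Proof.* Put $Z=A'B'$. Let $I$ index its $k$ largest cycles, let $T$ be the rest of $Z$, and let $\tau=\|T\|_F=\tau_k(AB)$. The choice of $m$ gives
$$\theta:=\frac{2k}m+\frac{kn}{m^2}\le\frac{\epsilon^2}{144}.$$

Fix $(i,j)$ and one repetition. Another position of the cycles in $I$ shares its pair of buckets with probability at most $\theta$. By orthogonality of the signs, the error contributed by $T$ has second moment at most
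$$v_{ij}=\frac{\|T(i,:)\|_2^2+\|T(:,j)\|_2^2}m+\frac{\tau^2}{m^2}.$$
So the squared error is at most $8v_{ij}$ with probability at least $3/4$. By Hoeffding's inequality, $|E_{ij}-Z_{ij}|^2\le16v_{ij}$ for all $i,j$, except with probability at most $n^2e^{-\ell/8}\le1/n$.

A cycle meets each row and each column once. Hence on any $k$ cycles, $E-Z$ has norm at most $4\sqrt\theta\,\tau\le\epsilon\tau/3$. Let $I'$ index the selected cycles, and let subscripts denote restriction to cycles. Since $\|E_{I\setminus I'}\|_F\le\|E_{I'\setminus I}\|_F$,
$$\|Z_{I\setminus I'}\|_F\le\|Z_{I'\setminus I}\|_F+2\epsilon\tau/3.$$
The part of $Z$ outside $I'$ thus has norm at most $\tau+2\epsilon\tau/3$. The error on $I'$ adds at most $\epsilon\tau/3$.

Apart from the $\ell$ products $\langle m,n,m\rangle$, all steps take $\mathcal O(n^2\log n)$ operations. ∎

## 3. Analysis: lower bounds on the cost

Let $n\ge3$ and $q=\lfloor n/3\rfloor$. Fix a $q\times q$ matrix $S$ of positive weights. For real $q\times q$ matrices $X,Y,V,G$ and $\eta>0$, put $H=S\circ G$ and
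$$A=\begin{bmatrix}I&X&Z\end{bmatrix},\qquad B=\begin{bmatrix}V\\Y\\I\end{bmatrix},\qquad Z=\eta H-V-XY.\tag{3.1}$$
We pad both factors with zeros to order $n$. Then $AB$ is $\eta H$, padded with zeros. We write $\xi=(X,Y,V)$ and study the limit $\eta\downarrow0$.

Until Theorem 3.7, fix a deterministic algorithm of type $(t,s)$ whose output is a real $q\times q$ matrix $M$. Let $p=\lceil q/2\rceil$. Let $h$ be the largest product $ab$, with $1\le a,b\le q$, for which $\langle a,p,b\rangle$ has border rank at most $6t$. Put $h=0$ if there is none. Finally, define
$$r_*=1+4s+2h(1+\ln q).\tag{3.2}$$

Lemmas 3.1 and 3.2 describe the leading terms of the computed values. Lemmas 3.3 and 3.4 bound the rank of an associated Hessian by $r_*$. Lemmas 3.5 and 3.6 turn this into a bound on the correlation of $M$ with $G$.

### 3.1. Leading terms

A semialgebraic function on a Euclidean space is analytic outside a closed null set [18]. The maps $\xi\mapsto(V,Y)$ and $\xi\mapsto(X,-V-XY)$ are submersions. So there is an open set $\Xi$ of full measure with the following property. For $\xi\in\Xi$, all functions of kinds 3 and 4 in the tree, restricted to matrices of the form (3.1), are analytic near the input given by $\eta=0$.

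Call these functions and the entries of $A,B$ the *sources*. For fixed $\xi\in\Xi$, each source is a convergent power series in $\eta$ whose coefficients are polynomials in $G$.

Convergent real Puiseux series form an ordered field that is closed under square roots of positive elements. Hence, for $\xi\in\Xi$ and every $G$, the algorithm follows one path for all small $\eta$. Each value $f_i$ on this path is either zero or has the form
$$f_i=\varphi_i\eta^{v_i}+\text{higher terms},\qquad\varphi_i\ne0,\quad v_i\in\mathbb Q.$$
For a zero value we put $(v_i,\varphi_i)=(\infty,0)$. The *profile* of $(\xi,G)$ is the path together with all the pairs $(v_i,\varphi_i)$.

**Lemma 3.1.** *There is an open set $\mathcal U$ of full measure in the space of pairs $(\xi,G)$ with the following property. On a neighbourhood of each point of $\mathcal U$, and for all sufficiently small $\eta$, the algorithm follows a single path. Each value on it is either identically zero or equal to*
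$$\eta^{v_i}\,\Phi_i(\xi,H,\eta^{1/N}),$$
*where $N$ is a positive integer, $\Phi_i$ is analytic also at $\eta=0$, and $\varphi_i=\Phi_i(\xi,H,0)$ does not vanish.*

*Proof.* We use induction down the tree, starting from the pairs with $\xi\in\Xi$. Products, quotients and square roots preserve the stated form. A branch is decided by the sign of some $\varphi_i$, which is locally constant.

After enlarging $N$, a source or an affine combination has the form $\eta^v\Phi$ with $\Phi$ analytic. On a connected neighbourhood, either $\Phi$ is identically zero, or its first nonzero Taylor coefficient in the last variable is a nonzero analytic function of $(\xi,H)$. In the second case we discard the zeros of this coefficient, which form a null set. Countably many neighbourhoods suffice at each of the finitely many nodes. ∎

**Lemma 3.2.** *For fixed $\xi\in\Xi$, the matrices $G$ with a given profile form the common zero set of a family of polynomials.*

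*Proof.* Fix a profile that occurs. Let $\mathcal G_i$ be the set of $G$ for which the first $i$ values of its path are computed and have the prescribed pairs $(v_j,\varphi_j)$. We show by induction that $\mathcal G_i$ is such a zero set. We also construct a formal series $\tilde f_i$, with coefficients polynomial in $G$, that equals $f_i$ on $\mathcal G_i$. It is zero if $v_i=\infty$, and otherwise its leading coefficient is the constant $\varphi_i$.

All $G\in\mathcal G_{i-1}$ reach the same next value, because the prescribed pairs decide the branches. If this value is a source, take its Taylor series. Otherwise apply the operation of the node to the earlier series $\tilde f_j$. The result has polynomial coefficients. For a quotient or square root, this follows from the geometric or binomial series, since the leading coefficient of a nonzero operand is constant.

Now $\mathcal G_i$ is cut out of $\mathcal G_{i-1}$ by polynomial equations: the coefficients below $\eta^{v_i}$ vanish, and that of $\eta^{v_i}$ equals $\varphi_i$. Replacing these coefficients by their prescribed values defines $\tilde f_i$. ∎

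In particular, if the profile is constant on a relatively open piece of an affine subspace, it is constant on the whole subspace.

### 3.2. The rank of a Hessian

**Lemma 3.3.** *Let $\mathcal L$ be a linear map of rank $d$ on $q\times q$ matrices, and let $\mathcal Q$ be a subspace of such matrices of codimension at most $s$. Suppose $(P,Q)\mapsto\mathcal L(PQ)$, restricted to $Q\in\mathcal Q$, has border rank at most $6t$. Then $d\le2s+h(1+\ln q)$.*

*Proof.* We work over $\mathbb C$. The hypothesis depends only on $\mathcal Q$ and on the $d$-dimensional space $\mathcal V$ of linear forms spanned by the coordinates of $\mathcal L$. The pairs $(\mathcal V,\mathcal Q)$ of the given dimensions that satisfy it form a nonempty closed subset of a product of Grassmannians. This subset is invariant under the changes of variables
$$P\mapsto T_1PT_2^{-1},\qquad Q\mapsto T_2QT_3^{-1}.$$

Borel's theorem states that a connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point [19, Theorem 10.4]. So we may assume that $(\mathcal V,\mathcal Q)$ is fixed by all invertible upper triangular $T_1,T_2,T_3$.

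Invariance under diagonal matrices makes both spaces coordinate subspaces. For a column $l$, let $I_l$ be the set of rows $i$ such that entry $(i,l)$ is a form in $\mathcal V$. Let $J_l$ be the set of rows in which column $l$ of $Q$ is free. By invariance under $T_1$, the sets $I_l$ are intervals starting from a common end of $\{1,\dots,q\}$. By invariance under $T_2$, so are the sets $J_l$.

A column with $|J_l|<p$ contributes more than $q/2$ to the codimension of $\mathcal Q$. There are at most $2s/q$ such columns, and they contribute at most $2s$ to $d=\sum_l|I_l|$.

Let $a_1\ge a_2\ge\cdots$ be the nonzero sizes $|I_l|$ among the other columns. The first $b$ of these columns share $a_b$ output rows and $p$ free rows of $Q$. So the bilinear map restricts to $\langle a_b,p,b\rangle$, and $b\,a_b\le h$. Summing over $b\le q$ gives $d-2s\le h(1+\ln q)$. ∎

Let $L$ bound the number of values on a path, and put $\varphi_i=0$ for indices beyond the end of the path. With an auxiliary vector $c\in\mathbb R^L$, define
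$$F(G,c)=\sum_{i=1}^Lc_i\,\varphi_i(\xi,G).\tag{3.3}$$
For fixed $\xi\in\Xi$, this function is defined everywhere.

**Lemma 3.4.** *For $(\xi,G)\in\mathcal U$ and every $c$, the Hessian of $F$ in the variables $(G,c)$ has rank at most $r_*$.*

*Proof.* We may use $H$ in place of $G$. Let $\mathcal L$ be the block of columns of the Hessian that belongs to $H$. It is the derivative in $H$ of the list consisting of all $\partial F/\partial H_{jl}$ and all $\varphi_i$. Since $F$ is linear in $c$, the Hessian has rank at most $2\operatorname{rank}\mathcal L$. So it suffices to verify the hypothesis of Lemma 3.3.

*A program for the gradient.* Fix $c$ and a small $\eta$. Take the path given by Lemma 3.1, drop its branches, and replace each identically zero value by the constant 0. This gives a straight-line program in the sources, and all its operations are analytic at their actual arguments. With one more affine combination it computes
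$$\Psi=\sum_{v_i<\infty}c_i\,\eta^{-v_i}f_i=\sum_{v_i<\infty}c_i\Phi_i.$$

Append reverse differentiation [9], treating the sources as independent variables. Each product, quotient or square root needs at most two further operations of kind 2. The extended program therefore has at most $3t$ of them, and it computes the partial derivative $\bar f$ of $\Psi$ with respect to each source $f$. Let $\alpha_1,\alpha_2,\dots$ be the sources of kind 4, of which there are at most $s$. At fixed $\xi$,
$$\frac{\partial\Psi}{\partial Z_{jl}}=\bar Z_{jl}+\sum_r\bar\alpha_r\frac{\partial\alpha_r}{\partial Z_{jl}},\qquad\eta\,\frac{\partial\Psi}{\partial Z_{jl}}=\sum_ic_i\frac{\partial\Phi_i}{\partial H_{jl}}.\tag{3.4}$$

*Mixed derivatives.* For $q\times q$ matrices $P,Q$, perturb the input by
$$X\to X+\sigma P,\quad Z\to Z-\sigma PY,\qquad Y\to Y+\sigma'Q,\quad V\to V-\sigma'XQ.$$
Here $A$ depends only on $\sigma$, and $B$ only on $\sigma'$. Write $\mathcal Df=\partial_\sigma\partial_{\sigma'}f$ at $\sigma=\sigma'=0$. This is a bilinear form in $(P,Q)$, and it vanishes for every source.

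If $f$ is an analytic function of two earlier values $f',f''$, the chain rule writes $\mathcal Df$ as a combination of $\mathcal Df'$ and $\mathcal Df''$, plus two products of a linear form in $P$ with a linear form in $Q$. Affine combinations add no such products. Hence the forms $\mathcal Df$, for all values $f$ of the extended program, lie in the span of $6t$ such products.

Now apply $\mathcal D$ to the first formula in (3.4). Since $\partial\alpha_r/\partial Z_{jl}$ does not depend on $\sigma'$, the only terms that may leave this span are
$$(\partial_{\sigma'}\bar\alpha_r)\cdot\partial_\sigma\frac{\partial\alpha_r}{\partial Z_{jl}}.$$
Each $\partial_{\sigma'}\bar\alpha_r$ is a linear form in $Q$. All these forms vanish on a subspace $\mathcal Q_\eta$ of codimension $\min\{s,q^2\}$. Therefore the bilinear map
$$T_\eta(P,Q)=\eta\,\mathcal D\Big(\big(\eta\,\partial\Psi/\partial Z_{jl}\big)_{j,l},\ (\Phi_i)_i\Big)$$
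has tensor rank at most $6t$ when restricted to $Q\in\mathcal Q_\eta$.

*The limit.* Under the perturbation, $\xi$ moves affinely and independently of $\eta$. The product $V+XY+Z$ becomes $\eta H+\sigma\sigma'PQ$, so $H$ becomes $H+\sigma\sigma'PQ/\eta$. For any analytic function $\Phi(\xi,H,\eta^{1/N})$, it follows that
$$\eta\,\mathcal D\Phi\longrightarrow\partial_H\Phi(\xi,H,0)[PQ]\qquad(\eta\downarrow0).$$
By the second formula in (3.4), $T_\eta(P,Q)\to\mathcal L(PQ)$. Along a subsequence, orthonormal bases of $\mathcal Q_\eta$ converge to a basis of a subspace $\mathcal Q$. On this subspace the limit has border rank at most $6t$, as required. ∎

### 3.3. From rank to correlation

**Lemma 3.5.** *If $r\ge1$ and $g$ is a real polynomial of degree at most $r$, then*
$$\int_{\mathbb R}x^2|g(x)|e^{-x^2/2}\,dx\le16r\int_{\mathbb R}|g(x)|e^{-x^2/2}\,dx.$$

*Proof.* Assume $g\ne0$, and put $a=\sqrt r$. For a complex root $z$, let $m_z$ be the geometric mean of $|u-z|$ over $u\in[-a,a]$. Then $m_z\ge a/e$ and $m_z\ge|z|-a$. Hence
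$$|x-z|\le|x|+a+m_z\le(4+3|x|/a)\,m_z.$$
Multiply over the roots, and bound the geometric mean of $|g|$ by its arithmetic mean. This gives
$$|g(x)|\le\frac{(4+3|x|/a)^r}{2a}\int_{-a}^a|g|\le\frac{4^re^{x^2/8+9r/8}e^{r/2}}{2a}\int_{\mathbb R}|g(u)|e^{-u^2/2}\,du.$$
Under the probability density proportional to $|g(x)|e^{-x^2/2}$, we obtain
$$\mathbb E\,e^{x^2/4}\le\sqrt{2\pi}\,4^re^{13r/8}\le e^{4r}.$$
Jensen's inequality completes the proof. ∎

Let $U(\xi,G)=\lim_{\eta\downarrow0}\hat M$. This limit is obtained by keeping the leading coefficients of the output entries with the least $v_i$ and normalizing. So it is determined by the profile. It is also unchanged when $G$ is multiplied by a positive number, since the input depends only on $\xi$ and $\eta G$.

**Lemma 3.6.** *For almost every $\xi$, a standard Gaussian matrix $G$ satisfies $\mathbb E\langle U(\xi,G),G\rangle^2\le16r_*$.*

*Proof.* Fix $\xi\in\Xi$ such that $(\xi,G)\in\mathcal U$ for almost every $G$. Write $z=(G,c)\in\mathbb R^\nu$. Call $z$ *regular* if $(\xi,G)\in\mathcal U$ and the Hessian $\mathsf H$ of $F$ has constant rank near $z$. By analyticity, the regular points form an open set of full measure.

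*The fibres of $\nabla F$ are locally flat.* Near a regular point, let $e,e'$ be smooth vector fields in the kernel of $\mathsf H$. For any constant vector $u$, symmetry of third derivatives gives
$$u^T\mathsf H\,\partial_{e'}e=-u^T(\partial_{e'}\mathsf H)e=-e'^T(\partial_u\mathsf H)e=e'^T\mathsf H\,\partial_ue=0.$$
Thus $\partial_{e'}e$ lies in the kernel too. So the fibres have zero second fundamental form, and are open pieces of affine subspaces.

*They extend to whole subspaces.* Let $z_0$ be regular, with Hessian rank $r$. By Lemma 3.4, $r\le r_*$. Choose orthonormal coordinates $z=(y,x)\in\mathbb R^r\times\mathbb R^{\nu-r}$ in which the kernel at $z_0=(y_0,x_0)$ is the $x$-space. For $y$ in a small ball about $y_0$, the fibre through $(y,x_0)$ is parametrized locally by
$$\theta(y,x)=\big(y+K(y)(x-x_0),\ x\big),$$
with $K$ analytic. For $x$ near $x_0$ we have $\nabla F\circ\theta=\psi(y)$, where $\psi(y)=\nabla F(y,x_0)$ is injective.

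Extend $\theta$ to all $x$ by the same formula, and call $\theta(y,\mathbb R^{\nu-r})$ a *leaf*. The Jacobian $J(y,x)$ of $\theta$ is a polynomial of degree at most $r$ in $x$, with $J(y,x_0)=1$.

Near $z_0$, the path and the exponents $v_i$ are constant, and the $\varphi_i$ are coordinates of $\nabla F$. So the profile is constant on an open piece of each leaf. By Lemma 3.2, it is constant on the whole leaf.

Formula (3.3) now shows that $F\circ\theta$ is analytic for all $x$. The identity $d(F\circ\theta)=\psi(y)^Td\theta$ therefore extends to all $x$. Wherever $J\ne0$, the map $\theta$ is a local diffeomorphism. So $F$ is analytic near $\theta(y,x)$, and its gradient at that point is $\psi(y)$.

It follows that $\theta$ is injective on $\{J\ne0\}$. Call its image on this set a *tube*. Near each point of a tube, the fibre of $\nabla F$ coincides with the leaf.

*The leaves partition almost all of the space.* Countably many tubes cover the regular points. If two tubes share a point, their leaves through it agree locally and hence are equal. Almost every point of that leaf then lies in both tubes.

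Enumerate the tubes. In each one, discard those $y$ for which some $\theta(y,x)$ with $J(y,x)\ne0$ lies in an earlier tube. The discarded set is open. The retained parts of the tubes are disjoint, and by Fubini's theorem they still cover almost all of $\mathbb R^\nu$.

*Integration along the leaves.* Let $z$ be standard Gaussian, and let $\lambda$ be the absolute value of an independent standard normal variable. Almost surely, $z/\lambda$ lies in exactly one retained part. Parametrize the event that it lies in a given part by
$$(y,\lambda,x)\longmapsto(\lambda,z)=\big(\lambda,\ \lambda y+K(y)(x-\lambda x_0),\ x\big).$$
The Jacobian is $\pm\lambda^rJ(y,x/\lambda)$, a homogeneous polynomial of degree $r$ in $(\lambda,x)$.

Fix $y$. The map is then linear in $(\lambda,x)$, and its image is half of a linear subspace. On this half-space, $U(\xi,G)=U(\xi,G/\lambda)$ is constant. So $\langle U,G\rangle$ is a linear form of norm at most 1.

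By the change of variables, the conditional density on the half-space is the standard Gaussian density times the absolute value of a homogeneous polynomial of degree $r$, up to normalization. This density and the square of the linear form are both even. We may therefore integrate over the whole subspace. Choose orthonormal coordinates in which the linear form is a multiple of the first coordinate, and apply Lemma 3.5 on each line parallel to the first axis.

The conditional expectation of $\langle U,G\rangle^2$ is thus at most $16r_*$. Integrating over $y$ and summing over the tubes proves the lemma. ∎

**Theorem 3.7.** *Run a randomized algorithm of type $(t,s)$, with a real $q\times q$ output $M$, on the inputs (3.1). Let $X,Y,V,G$ be independent standard Gaussian matrices. Then the limit*
$$\Gamma=\lim_{\eta\downarrow0}\mathbb E\langle\hat M,G\rangle^2$$
*exists. If $\Gamma\ge128(s+1)$, then*
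$$t\ge\frac{\mu(\sqrt\Gamma,q)}{768(1+\ln q)}.$$

*Proof.* For each tree the integrand converges almost everywhere, and it is bounded by $\|G\|_F^2$. Dominated convergence and Lemma 3.6 give
$$\Gamma\le16r_*=16+64s+32h(1+\ln q).$$
By the hypothesis, $h\ge\Gamma/(64(1+\ln q))$, and in particular $h\ge1$. By (1.3), $6t\ge\mu(\sqrt h,p)$. Since $q\le2p$, monotonicity and (1.2) give $\mu(\sqrt\Gamma,q)\le128(1+\ln q)\,\mu(\sqrt h,p)$. ∎

### 3.4. Relative errors, residues and circulant components

Put $C_0=25600$ and $c_0=10^{-6}$. These constants are not optimized.

**Theorem 3.8.** *Let $0<\rho\le1$ and $\rho n^2\ge C_0(s+1)$. Every randomized algorithm of type $(t,s)$ that satisfies (1.1) has*
$$t\ge\frac{c_0\,\mu(\sqrt\rho\,n,\,n)}{1+\ln n}.$$
*The same holds if, instead of (1.1), the inequality $\|M-AB\|_F^2\le(1-\rho)\|AB\|_F^2$ holds with probability at least $1/2$ on each real input.*

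*Proof.* Take all weights in $S$ equal to 1. Let $M_0$ be the real part of the leading $q\times q$ block of the output. Then
$$\|M-AB\|_F^2\ge\|M_0-\eta G\|_F^2\ge\eta^2\big(\|G\|_F^2-\langle\hat M_0,G\rangle^2\big).$$
Either guarantee gives $\mathbb E\langle\hat M_0,G\rangle^2\ge\rho q^2/2$ for every $\eta$. Since $q\ge n/5$, we have $\Gamma\ge\rho n^2/50\ge128(s+1)$. By (1.2), $\mu(\sqrt\rho\,n,n)\le250\,\mu(\sqrt\Gamma,q)$. Now apply Theorem 3.7. ∎

For fixed $\rho>0$, the bound is $\Omega(n^\omega/\log n)$. Thus an $\mathcal O(n^2\log n)$ algorithm in this model, with a tolerance of even 99% on all inputs, would prove $\omega=2$.

The theorem also covers unbiased estimators. If $\mathbb EM=AB$ and the total variance is at most $v\|AB\|_F^2$, then $M/(1+v)$ satisfies (1.1) with $\rho=1/(1+v)$.

**Corollary 3.9.** *Let $k\le n/2$, and let $\Delta A,\Delta B$ be the residues after the $k$ leading singular components are removed. Let $0<\rho\le1$ and $\rho n^2\ge8C_0(s+1)$. Suppose a randomized algorithm of type $(t,s)$ satisfies*
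$$\mathbb E\|M-AB\|_F^2\le(1-\rho)\|\Delta A\Delta B\|_F^2$$
*for all real $A,B$ whose residues are unique. Then $t\ge c_0\,\mu(\sqrt\rho\,n,n)/(8(1+\ln n))$.*

*Proof.* Given real $A',B'$ of order $n-k$, run the algorithm on
$$A=\operatorname{diag}\big((1+\|A'\|_F)I_k,\ A'\big),\qquad B=\operatorname{diag}\big((1+\|B'\|_F)I_k,\ B'\big).$$
Then $\Delta A\Delta B=\operatorname{diag}(0,A'B')$. The last diagonal block of $M$ satisfies (1.1) for $A'B'$, and it is computed by an algorithm of type $(t,s+1)$. Apply Theorem 3.8 in order $n-k\ge n/2$, and then (1.2). ∎

**Theorem 3.10.** *Let $1\le k\le n$ and $kn\ge C_0(s+1)$. Let $\Lambda$ be any finite number, possibly depending on $n$. Suppose a randomized algorithm of type $(t,s)$ satisfies*
$$\|M-AB\|_F\le\Lambda\,\tau_k(AB)$$
*with probability at least $1/2$ on each pair of complex matrices. Then*
$$t\ge\frac{c_0\,\mu(\sqrt{kn},\,n)}{1+\ln n}.$$

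*Proof.* Conjugation by $W$ is linear, so it does not change the type. We may therefore take $\tau_k$ to be the norm of the residue after the $k$ largest cycles are removed.

Let $\Omega$ be the set of positions $(i,j)$ of the leading $q\times q$ block with $0\le i-j<k$. These positions lie in $k$ cycles, and
$$|\Omega|\ge\min\{k,q\}\,q/2\ge kn/50.$$
Let $S$ equal 1 on $\Omega$ and $\delta>0$ elsewhere. On the inputs (3.1), $\tau_k(AB)\le\eta\delta\|G\|_F$.

Let $M_0$ be the real part of the output restricted to $\Omega$. When the algorithm succeeds, $\|M_0-\eta G_\Omega\|_F\le\Lambda\eta\delta\|G\|_F$, and so
$$\langle\hat M_0,G\rangle^2\ge\|G_\Omega\|_F^2-\Lambda^2\delta^2\|G\|_F^2.$$
Success has probability at least $1/2$ on each input. Hence $\Gamma\ge(|\Omega|-\Lambda^2\delta^2q^2)/2$. For small $\delta$, this is at least $kn/200\ge128(s+1)$. By (1.2), $\mu(\sqrt{kn},n)\le1000\,\mu(\sqrt\Gamma,q)$. Now apply Theorem 3.7. ∎

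The output in Theorem 3.10 need not itself have few circulant components. So neither an unrestricted output nor an arbitrarily large factor $\Lambda$ lowers the exponent in Theorem 2.3.

## 4. Resulting exponents

The theorems above do not depend on any numerical bound for $\omega$. Following the bound $\omega\le9/4$ [20], it has been shown that $\omega(1,x,1)\le1+x+1/(4x)$ for $x\ge1/2$ [21, 22]. By homogeneity,
$$\omega(\gamma,1,\gamma)\le(1+\gamma/2)^2\qquad(0<\gamma\le1).$$
The right side is at most 2 when $\gamma\le2\sqrt2-2$. Table 4.1 lists some consequences.

| Guarantee on all inputs | Optimal exponent | Known upper bound |
|---|---|---|
| Any fixed relative error below 100% | $\omega$ | $2.25$ |
| (1.1) with $\rho=n^{-1/4}$ | $\max\{2,\omega(\frac78,1,\frac78)\}$ | $2.067$ |
| (1.1) with $\rho=n^{-0.344}$ | $2$ | $2$ |
| Near-best $n^{3/4}$ circulant components | $\max\{2,\omega(\frac78,1,\frac78)\}$ | $2.067$ |
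| Near-best $n^{0.656}$ circulant components | $2$ | $2$ |

*Table 4.1. Exponents of the total cost, including $n^2$ steps for writing $M$.*

These bounds are consistent with the good accuracy that [1] reports for matrices with unsigned entries, where cancellation cannot occur. For nonnegative $A,B$, one can follow Cohen and Lewis [23] and sample $r$ triples $(i,j,l)$ with probability proportional to $A_{ij}B_{jl}$. The resulting unbiased estimate has mean squared error at most
$$\frac1r\Big(\sum_{i,l}(AB)_{il}\Big)^2\le\frac{n^2}r\|AB\|_F^2.$$
So $n^2/\epsilon^2$ samples give root-mean-square relative error $\epsilon$ on every such pair.

## 5. Conclusion

For randomized algebraic algorithms that must work on all inputs, the trade-off between cost and relative error is given by the exponents of exact rectangular multiplication. Computing a random block of the product exactly is optimal in the exponent. This remains true with free preprocessing of one factor and a free truncated decomposition of the other, within the stated bound on its size. The same argument determines the exponent for finding the dominant circulant components of a product.

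Two questions are not settled here. The first is whether the bound on the size of the decomposition of $A$ can be removed. Lemma 3.4 needs some such bound, because $\|AB\|_F^2=\langle A^TA,BB^T\rangle$ is cheap given both Gram matrices and has a Hessian of full rank in $H$. The second is whether a fixed tolerance also requires exponent $\omega$ on independent Gaussian factors. Our hard inputs have $\|AB\|_F$ arbitrarily small compared with $\|A\|_F\|B\|_F$, and the proof does not cover that case.
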